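# Group Control Between the Liberal and the Consensus Start: A Dichotomy and Consecutive Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Dimitrov showed that Group Control by Adding Individuals (GCAI) with $\ell$ distinguished individuals is solvable in $O^*(2^\ell)$ time for the liberal-start-respecting and the consensus-start-respecting rule. These rules are the extremes, $q(m)=1$ and $q(m)=m$, of one family: in a society of size $m$, the procedure starts from the self-qualifying individuals who have at least $q(m)$ supporters. We determine how far their theorem extends within this family. For every efficiently computable $q$, GCAI is solvable in $O^*(2^\ell)$ time or is W[1]-hard with respect to $\ell$, according to an explicit criterion. If $q(m)$ and $m-q(m)$ are nondecreasing, the tractable cases are $q\le2$ and bounded $m-q(m)$.

The boundary moves when qualifications are consecutive. The problem is then fixed-parameter tractable for subpolynomial quotas and for proportional quotas, but W[1]-hard whenever $m^\varepsilon\le q(m)=o(m)$. We also bound the reach of the known polynomial-time algorithms for consecutive domains.

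## 1. Introduction

Group identification asks which members of a society are socially qualified, given their opinions about one another [12]. A procedural rule answers in two steps. It selects some initial individuals, and then repeatedly accepts everyone who is qualified by an accepted individual. The liberal-start-respecting rule $f^{\mathrm{LSR}}$ begins with those who qualify themselves. The consensus-start-respecting rule $f^{\mathrm{CSR}}$ begins with those whom everybody qualifies.

In GCAI, a limited number of individuals may be added in order to make $\ell$ distinguished individuals socially qualified. Yang and Dimitrov [20] solved this problem in $O^*(2^\ell)$ time for both rules. They also gave polynomial-time algorithms for $f^{\mathrm{CSR}}$ on qualifying consecutive (QC) profiles and for both rules on disqualifying consecutive (DQC) profiles.

The two rules have opposite starts, yet they admit the same algorithm. This suggests that the start may not matter. We test this on the rules $f^q$ that start from the self-qualifying individuals with at least $q(m)$ supporters, themselves included, where $m$ is the size of the society. These are all the monotonic, independent and symmetric starts between the two classical ones.

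It turns out that the algorithm extends only slightly from either end. We classify all efficiently computable quota functions (Theorems 1 and 2). Requiring one endorsement from another individual keeps the running time $O^*(2^\ell)$, while requiring two makes the problem W[1]-hard. Tolerating a fixed number of objections also keeps this running time. Tolerating a number that grows with the society, such as $\log m$, makes the problem W[1]-hard. The majority start makes it W[2]-hard (Theorem 3).

On QC profiles, GCAI is fixed-parameter tractable (FPT) with respect to $\ell$ for $q(m)=m^{o(1)}$ and for $q(m)=\lceil\alpha m\rceil$, for two different reasons (Theorems 4 and 5). For $m^\varepsilon\le q(m)=o(m)$ it is W[1]-hard (Theorem 6). The problem has a planar structure on this domain, which gives the exponent $O(\sqrt\ell)$ for every quota. An exponent $o(\sqrt\ell)$ in the hard range would give an $n^{o(\kappa)}$-type algorithm for $\kappa$-Clique (Corollary 3).

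Finally, polynomial-time solvability on DQC profiles holds for every quota. On QC profiles it holds if $m-q(m)$ is bounded, and it fails if $m-q(m)\to\infty$, unless FPT = W[1] (Theorems 7 and 8).

## 2. Related Works

The two procedural rules were characterized by Dimitrov, Sung, and Xu [5], and the consent rules by Samet and Schmeidler [17]. Yang and Dimitrov [18] introduced group control and showed that GCAI for consent rules is FPT with respect to $\ell$. Thus a consent rule alone is tractable, and so is propagation from a classical start [20]. Our lower bounds concern the composition of a consent rule with propagation, which to our knowledge has not been studied.

Bribery and destructive control are treated in [3, 7], iterative consensus rules in [11], and consent rules on consecutive domains in [19]. Feldmann and Marx [8] classified another family of extensions of Directed Steiner Tree, obtained by varying the pattern of connectivity demands.

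The closest work is [20]. We take from it the use of directed Steiner trees and, in Theorem 7, the idea of replacing the distinguished individuals by a few individuals who qualify them all. The new difficulty is that an added individual can help several initial individuals reach the quota without ever being socially qualified herself.

## 3. Preliminaries

We write $[i]=\{1,\dots,i\}$. The notation $O^*$ hides factors polynomial in the input size.

### 3.1. Social Aggregation Rules

A *profile* over a set $N$ of $n$ individuals is a map $\varphi:N\times N\to\{0,1\}$. If $\varphi(a,b)=1$, then $a$ *qualifies* $b$, or is a *supporter* of $b$, and the digraph $G_\varphi$ has the arc $(a,b)$. Let $s(a,X)$ be the number of supporters of $a$ in $X\subseteq N$.

A *quota function* assigns to every positive integer $m$ a number $q(m)\in[m]$. Its *tolerance* is $d(m)=m-q(m)$. Throughout, $q$ is fixed and computable in time polynomial in $m$.

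A *seed* of $W\subseteq N$ is an individual $a\in W$ with
$$\varphi(a,a)=1\quad\text{and}\quad s(a,W)\ge q(|W|).$$
The set $f^q(\varphi,W)$ of *socially qualified* individuals consists of everyone reachable from a seed in $G_\varphi[W]$. The choice $q=1$ gives $f^{\mathrm{LSR}}$, and $d=0$ gives $f^{\mathrm{CSR}}$.

For a fixed society, the monotonic, independent and symmetric rules are the consent rules [17]. Those whose outcome always lies between the consensus start and the liberal start are exactly the seed rules above.

We call $q$ *regular* if both $q$ and $d$ are nondecreasing. This says that a new supporter never destroys a seed and a new opponent never creates one. Regularity is assumed only where stated.

A size $m$ is *$h$-critical* if
$$3\le q(m)\le m-h\qquad\text{and}\qquad q(m-i)>\max\{1,\,q(m)-i\}\ \text{ for all } i\in[h].$$
We call $q$ *tame* if, for some positive integer $h$, no size is $h$-critical.

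### 3.2. Consecutive Domains

A profile is *QC* if $N$ has a linear order in which every individual qualifies an interval, possibly empty. It is *DQC* if the same holds with "disqualifies". Such an order can be found in polynomial time (see [20]).

### 3.3. Group Control

> **Group Control by Adding Individuals (GCAI) for $f^q$**
>
> **Input:** A profile $\varphi$ over $N$, sets $\emptyset\ne S\subseteq T\subseteq N$, and an integer $k$.
>
> **Question:** Does some $U\subseteq N\setminus T$ with $|U|\le k$ satisfy $S\subseteq f^q(\varphi,T\cup U)$?

The members of $S$ are *distinguished*, those of $N\setminus T$ are *addable*, and $\ell=|S|$. Our algorithms assume, without loss of generality, that $0\le k\le|N\setminus T|$.

### 3.4. Parameterized Complexity

We follow [4] for FPT, W[1], W[2] and treewidth. The letter $g$ stands for a computable function, not always the same one. All limits, including those implicit in $o(\cdot)$, are assumed to have computable rates of convergence.

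### 3.5. Useful Graph Problems

We reduce from three problems with parameter $\kappa$; see [4].

- **Multicolored Clique** (W[1]-hard). Given a graph with vertex classes $V_1,\dots,V_\kappa$, find a clique with one vertex in each class. We assume $\kappa\ge2$.
- **Red-Blue Dominating Set** (RBDS, W[2]-hard). Given a bipartite graph with sides $R$ and $B$, find at most $\kappa$ vertices of $R$ that dominate $B$. We assume $1\le\kappa\le|R|$.
- **Grid Labeling** (W[1]-hard). Given a relation on $\{0,\dots,M-1\}$ for each edge of the $\kappa\times\kappa$ grid, label the vertices so that all relations hold. We assume $\kappa,M\ge2$. This problem contains Marx's Grid Tiling, so $\kappa$-Clique reduces to it in polynomial time with the same $\kappa$.

We also use three standard facts. Planar graphs on $p$ vertices have treewidth $O(\sqrt p)$, and $t$-outerplanar graphs have treewidth $O(t)$ [2]. A constraint satisfaction instance with domain size $O(n)$ and primal treewidth $w$ is solvable in $n^{O(w+1)}$ time per bag and constraint [9].

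## 4. Our Results

We first treat arbitrary profiles and then turn to the QC and DQC domains.

### 4.1. The General Domain

All our algorithms separate the support shared between seeds from the rest of a solution. For $r\in N$, $Y\subseteq S$ and an integer $\sigma$, let $\gamma(r,Y,\sigma)$ be the least size of a set $U\subseteq N\setminus T$ such that

- $r\in T\cup U$, and $r$ reaches all of $Y$ in $G_\varphi[T\cup U]$; and
- $s(r,U)\ge\sigma$.

The value is $\infty$ if there is no such set. It is nondecreasing in $\sigma$ and constant for $\sigma\le0$.

**Lemma 1.** *All values of $\gamma$ can be computed in $O^*(2^\ell)$ total time.*

The proof is in the Appendix.

A *plan* consists of the following:

- a size $m$ with $|T|\le m\le|T|+k$;
- a set $H\subseteq N\setminus T$ of *helpers*;
- a partition $Y_1,\dots,Y_p$ of $S$, where empty parts are allowed;
- *roots* $r_1,\dots,r_p$, each of whom is *eligible*, meaning that she qualifies herself and has at least $q(m)$ supporters in $N$.

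Its *cost* is
$$|H|+\sum_{i=1}^p\gamma\bigl(r_i,\,Y_i,\,q(m)-s(r_i,T\cup H)\bigr).$$
The plan is *feasible* if its cost is at most $m-|T|$.

A plan may count the same supporter twice, once in $H$ and once in a $\gamma$-term. The next lemma shows that this is harmless.

**Lemma 2.** *An instance with a feasible plan is a YES-instance.*

*Proof.* Let $U_i$ attain the $i$th term of the cost. Then
$$s(r_i,T\cup H\cup U_i)\ge q(m)-|U_i\cap H|.$$
As $r_i$ is eligible, at most $|U_i\cap H|$ further supporters bring her to $q(m)$. Let $U_i'$ consist of these supporters and $U_i\setminus H$. Then $|U_i'|\le|U_i|$.

Hence $H\cup\bigcup_iU_i'$ has at most $m-|T|$ members. Extend it arbitrarily to exactly $m-|T|$ addable individuals. In the resulting society, every $r_i$ is a seed and reaches $Y_i$. ∎

**Lemma 3.** *Every YES-instance has a feasible plan with $p\le\ell$ distinct roots such that*

1. *$p\le d(m)+1$;*
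2. *every helper qualifies at least two roots;*
3. *every nonempty $H'\subseteq H$ satisfies $q(m-|H'|)>\max\{1,\ q(m)-\max_i s(r_i,H')\}$.*

*Proof.* Let $U$ be a smallest solution and let $m=|T\cup U|$. Reachability refers to $G_\varphi[T\cup U]$. Choose an inclusion-minimal set of seeds $r_1,\dots,r_p$ that together reach $S$. Then $p\le\ell$, and no root reaches another. In particular, the other $p-1$ roots disqualify $r_1$, which proves (1).

Let $Z_i$ be the set of individuals reached by $r_i$ but by no earlier root, and let $Z=\bigcup_iZ_i$. We have $r_i\in Z_i$, and every path from $r_i$ to a member of $Z_i$ stays inside $Z_i$. A member of $Z_i$ qualifies no root other than $r_i$.

Let $H$ consist of the members of $U$ who qualify at least two roots. Then (2) holds and $H\cap Z=\emptyset$. Put $Y_i=S\cap Z_i$. Let $U_i$ consist of $U\cap Z_i$ and the members of $U\setminus Z$ who qualify $r_i$ and no other root.

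The sets $H,U_1,\dots,U_p$ are disjoint, and all supporters of $r_i$ in $U$ lie in $H\cup U_i$. So the $i$th term of the cost is at most $|U_i|$, and the plan is feasible.

If $H'$ violated (3), every root would remain a seed after the removal of $H'$. As $H'\cap Z=\emptyset$, the set $U\setminus H'$ would be a smaller solution. ∎

**Theorem 1.** *GCAI for $f^q$ is solvable in $g(\ell)\,n^{O(\ell)}$ time for every $q$, and in $O^*(2^\ell)$ time if $q$ is tame.*

*Proof.* For the first bound, enumerate $m$, the partition, the roots, and the numbers $\delta_i=s(r_i,H)$. Finding a smallest $H$ with $s(r_i,H)\ge\delta_i$ for all $i$ is an integer program with one variable for each subset of the roots. It is solvable in $g(\ell)n^{O(1)}$ time [14]. Lemmas 2 and 3 give correctness.

For the second bound, we use the convolution
$$(F*F')(Y)=\min_{X\subseteq Y}\bigl(F(X)+F'(Y\setminus X)\bigr).$$
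It can be computed for all $Y\subseteq S$ in $O^*(2^\ell)$ time when the finite values are polynomially bounded integers [1]. Let $F^*(Y)$ be the least value of $\sum_iF(Y_i)$ over all partitions of $Y$ into nonempty parts. Computing $F^*$ takes $\ell$ convolutions.

Suppose that no size is $h$-critical. Enumerate $m$, and put
$$F_H(Y)=\min_{r\text{ eligible}}\gamma\bigl(r,Y,q(m)-s(r,T\cup H)\bigr).$$
One of three cases applies to $m$. In each, we find a feasible plan if the plan of Lemma 3 has size $m$.

*Case 1: $q(m)>m-h$.* By Lemma 3(1), $p\le h$. Enumerate the roots and, for each subset of them, the number of helpers who qualify exactly that subset. There are polynomially many choices. For each choice, $p$ convolutions find the best partition.

*Case 2: $q(m-i)\le\max\{1,q(m)-i\}$ for some $i\in[h]$ with $i<m$.* By Lemma 3(3), $H$ has no subset of size $i$, so $|H|<h$. Enumerate $H$ and compute $|H|+F_H^*(S)$.

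*Case 3: $q(m)\le2$.* A root supports herself, and she lies either in $T$ or in every set admitted in her $\gamma$-term. So her term does not change if only one of her supporters in $H$ is counted. Assign each root who has a supporter in $H$ to one such supporter, and define
$$F(Y)=\min\Bigl\{F_\emptyset(Y),\ 1+\min_{x\in N\setminus T}F^*_{\{x\}}(Y)\Bigr\}.$$
Grouping the roots by their assigned helper shows that $F^*(S)$ is at most the cost of the plan. Conversely, the choices attaining $F^*(S)$ form a plan of cost at most $F^*(S)$. It therefore suffices to compute $F^*(S)$. ∎

Every remaining quota function is hard. The reduction has to prevent the controller from lowering the quota by leaving part of the budget unused. Criticality is the condition that makes this possible.

**Theorem 2.** *If $q$ is not tame, GCAI for $f^q$ is W[1]-hard with respect to $|T|+k$, and hence with respect to $\ell$.*

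*Proof.* Take an instance of Multicolored Clique. Put
$$k=\kappa+\binom\kappa2,\qquad h=k+\binom\kappa2+2^\kappa.$$
Search for the least $h$-critical size $m$, and let $Q=q(m)\ge3$.

The addable individuals are the vertices and the edges between distinct classes. The distinguished individuals are an individual $z_{jj'}$ for each pair $j<j'$ in $[\kappa]$, and a *guard* $w_J$ for each $J\subseteq[\kappa]$ with $|J|\le Q-1$. Complete $T$ with *fillers* so that $|T|=m-k$. There are at least $m-h\ge Q$ fillers. The qualifications are exactly the following.

- The individual $z_{jj'}$ is qualified by the edges between $V_j$ and $V_{j'}$.
- An edge is qualified by itself, its two endpoints, and $Q-3$ fillers.
- The guard $w_J$ is qualified by herself, the vertices in $\bigcup_{j\in J}V_j$, and $Q-1-|J|$ fillers.

The parameter $|T|+k=m$ is a computable function of $\kappa$. Vertices and fillers are never socially qualified, so an edge or a guard is socially qualified only as a seed.

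(⇒) Add the vertices and edges of a multicolored clique. The society has size $m$, and every guard and every added edge has $Q$ supporters. So all distinguished individuals are socially qualified.

(⇐) Let $U$ be a solution of size $k-i$. It contains an edge for each pair of classes. It thus contains at most $\kappa-i$ vertices and misses at least $i$ classes.

Suppose $i\ge1$, and let $J$ index $\min\{i,Q-1\}$ missed classes. The guard $w_J$ has
$$Q-|J|=\max\{1,Q-i\}<q(m-i)$$
supporters, a contradiction. Hence $i=0$ and the quota is $Q$.

The guards $w_{\{j\}}$ now force a vertex from each class. So $U$ has exactly one vertex per class and one edge per pair of classes. Each of these edges must be a seed, so both of its endpoints lie in $U$. The chosen vertices form a clique. ∎

**Corollary 1.** *Let $q$ be regular. If $q(m)\le2$ for all $m$, or if $d$ is bounded, then GCAI for $f^q$ is solvable in $O^*(2^\ell)$ time. Otherwise it is W[1]-hard with respect to $\ell$.*

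*Proof.* In the first two cases $q$ is tame by definition. Otherwise $d$ is unbounded and $q(m)\ge3$ from some $m_0$ on. Given $h$, choose $m\ge m_0+h$ with $d(m)\ge h$ and $d(m)>d(m-1)$. For $i\in[h]$ we have $q(m-i)\ge3$ and $d(m-i)<d(m)$. The latter says that $q(m-i)>q(m)-i$, so $m$ is $h$-critical. ∎

Away from both extremes, a stronger bound holds.

**Theorem 3.** *Suppose that $m^\varepsilon\le q(m)\le m-m^\varepsilon$ for some $\varepsilon>0$ and all large $m$. Then RBDS reduces in polynomial time to GCAI for $f^q$ with $\ell=\kappa+1$. In particular, GCAI is W[2]-hard with respect to $\ell$.*

*Proof.* Let $m_1$ be a sufficiently large polynomial in the input size, and let $m$ be the smallest maximizer of $d$ on $[m_1]$. Then $m>d(m)\ge m_1^\varepsilon$, so we may assume $d(m)\ge2\kappa$ and $q(m)>|B|$. By the choice of $m$, we have $q(m-i)>q(m)-i$ for $0<i<m$.

Put $k=\kappa+|B|$. The distinguished individuals are $z_1,\dots,z_\kappa$ and a guard who qualifies herself. There are two kinds of addable individuals.

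- For $j\in[\kappa]$ and $v\in R$, the *candidate* $(j,v)$ qualifies herself and $z_j$.
- For $b\in B$ and $t\in[\kappa]$, the *witness* $(b,t)$ qualifies the guard. She qualifies $(j,v)$ if $j<t$ and $v$ is not adjacent to $b$, or $j=t$ and $v$ is adjacent to $b$, or $j>t$.

Complete $T$ with fillers to size $m-k$. Exactly $q(m)-1-|B|$ of them qualify the guard and all candidates; there are enough because $d(m)\ge2\kappa$. There are no other qualifications.

Observe that $(b,t)$ qualifies all of $(1,v_1),\dots,(\kappa,v_\kappa)$ exactly when $t$ is the first index for which $v_t$ dominates $b$.

(⇒) List a dominating set as $v_1,\dots,v_\kappa$, with repetitions if needed. Add the corresponding candidates and, for each $b$, the witness who qualifies them all. These candidates and the guard are seeds.

(⇐) A solution of size $k-i$ contains at least $\kappa$ candidates, so the guard has at most $q(m)-i$ supporters. She must be a seed, because witnesses and fillers are never socially qualified. Hence $i=0$, and the solution has $|B|$ witnesses and one candidate for each $j$.

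Each of these candidates must be a seed, so all chosen witnesses qualify her. By the observation, the witnesses belong to $|B|$ different vertices of $B$, all of which are dominated. ∎

### 4.2. The Consecutive Domains

For a QC profile, identify $N$ with $[n]$ along a QC order, and number the roots of a plan so that $r_1<\dots<r_p$. The *span* of an individual is the set of indices $i$ for which she qualifies $r_i$. It is an interval of $[p]$.

**Theorem 4.** *If $q(m)=m^{o(1)}$, then GCAI for $f^q$ on QC profiles is FPT with respect to $\ell$.*

*Proof.* Let $\eta(x,y)$ count the addable individuals whose interval starts at or before $x$ and ends at or after $y$. It is nondecreasing in $x$ and nonincreasing in $y$.

Fix roots and integers $0\le\delta_i\le s(r_i,N\setminus T)$. We claim that the least size of a set $H\subseteq N\setminus T$ with $s(r_i,H)\ge\delta_i$ for all $i$ is
$$\max_{i_1<\dots<i_t}\ \Bigl(\sum_{j=1}^t\delta_{i_j}-\sum_{j=1}^{t-1}\eta(r_{i_j},r_{i_{j+1}})\Bigr),\tag{1}$$
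where the empty sequence has value $0$.

The covering program has an interval matrix, which is totally unimodular. By duality, its optimum is the maximum of
$$\sum_i\delta_iw_i-\sum_{a\in N\setminus T}\max\Bigl\{0,\ \sum_{i\in\operatorname{span}(a)}w_i-1\Bigr\}$$
over nonnegative integer vectors $w$. Lowering a coordinate $w_i\ge2$ by one loses $\delta_i$ and gains $s(r_i,N\setminus T)$. So we may take $w$ to be the indicator vector of a set $\{i_1,\dots,i_t\}$. The term of $a$ then counts the consecutive pairs $i_j,i_{j+1}$ in her span. This proves (1).

Now enumerate $m$ and write $Q=q(m)$. Enumerate also the ordered partition, the numbers $\delta_i=\min\{Q,s(r_i,H)\}$, and the numbers $\min\{Q\ell,\eta(r_i,r_j)\}$ for $i<j$. These data determine (1), because a sequence that uses a value $\eta\ge Q\ell$ cannot have positive value.

It remains to choose $r_1<\dots<r_p$, consistently with the enumerated values, so as to minimize
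$$\sum_i\gamma\bigl(r_i,Y_i,Q-s(r_i,T)-\delta_i\bigr).$$
Here we set a term to $n+1$ if it is infinite, if $r_i$ is not eligible, or if $s(r_i,N\setminus T)<\delta_i$. We accept if this minimum plus (1) is at most $m-|T|$.

As in Hochbaum and Naor [13], introduce a Boolean variable for each statement "$r_i\ge x$". The objective is affine in these variables. By the monotonicity of $\eta$:

- A lower bound on $\eta(r_i,r_j)$ is equivalent to the implications $r_j\ge y\Rightarrow r_i\ge x+1$, one for each pair $(x,y)$ violating it.
- An upper bound is equivalent to the implications $r_i\ge x\Rightarrow r_j\ge y+1$, one for each pair $(x,y)$ violating it.

The order of the roots and the consistency of the variables are implications too. A linear objective under implications and fixed values can be minimized by one minimum cut computation [16].

The total time is $(Q\ell+1)^{O(\ell^2)}n^{O(1)}$, with $Q$ the largest quota considered. By assumption $Q\le g(\ell)\,n^{1/\ell^2}$, so this is an FPT bound. ∎

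Large quotas are tractable for a different reason.

**Theorem 5.** *For every $q$, GCAI for $f^q$ on QC profiles is solvable in $g(\ell)\,n^{O(\sqrt\ell)}$ time. If there is a positive integer $c$ with $q(m+c)>q(m)$ for all $m$, it is solvable in $g(\ell)\,n^{O(c)}$ time. In particular, it is FPT for $q(m)=\lceil\alpha m\rceil$ with fixed rational $0<\alpha\le1$.*

*Proof.* We put the helpers into a normal form, express the search for the roots as a constraint satisfaction problem, and bound its treewidth.

*Normal form.* Take the plan of Lemma 3. If $c$ exists, no $c$ helpers have pairwise disjoint spans, since Lemma 3(3) would then give $q(m-c)\ge q(m)$.

As long as the span of a helper is strictly contained in the span of an addable individual outside $H$, exchange the two. Spans only grow, so the process ends, the cost does not increase, and the bound on disjoint spans is preserved.

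Let $\mathcal M$ be the family of inclusion-minimal spans of helpers. Its members have at least two elements. Their left ends are distinct, their right ends are distinct, and the two come in the same order. The set $H$ now consists of

- all addable individuals whose span strictly contains a member of $\mathcal M$; and
- for each $[i,j]\in\mathcal M$, some number $x_i$ of addable individuals with span $[i,j]$.

Enumerate $m$, the ordered partition and $\mathcal M$. There are at most $g(\ell)\,n$ choices. If $c$ exists, consider only families without $c$ pairwise disjoint members.

*The constraints.* For $i\in[p]$, let $b(i)$ be the least right end of a member of $\mathcal M$ whose left end is at least $i$, or $p+1$ if there is none. Let $a(i)$ be the largest left end of a member whose right end is at most $i$, or $0$ if there is none. Let $r_0$ and $r_{p+1}$ be fictitious individuals whom nobody qualifies.

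Let $\mathrm{in}_i$ be the number of helpers whose span starts at $i$.

- If $[i,b(i)]\notin\mathcal M$, it is the number of addable individuals who qualify $r_i$ and $r_{b(i)}$ but not $r_{i-1}$.
- Otherwise, it is $x_i$ plus the number of addable individuals who qualify $r_i$ and $r_{b(i)+1}$ but not $r_{i-1}$.

Symmetrically, the number $\mathrm{out}_i$ of helpers whose span ends at $i$ is determined by those of $r_i,r_{i+1},r_{a(i)-1},r_{a(i)},x_{a(i)}$ that are defined.

We use variables $r_i,x_i,y_i,K_i$ with values at most $n$. Here $y_i$ stands for $s(r_i,H)$, and $K_i$ accumulates the cost. We require that the roots be eligible and increasing, and that $x_i$ not exceed the number of addable individuals with span $[i,b(i)]$. With $y_0=K_0=\mathrm{out}_0=0$, we further require
$$y_i=y_{i-1}-\mathrm{out}_{i-1}+\mathrm{in}_i,$$
$$K_i=K_{i-1}+\mathrm{in}_i+\gamma\bigl(r_i,Y_i,q(m)-s(r_i,T)-y_i\bigr),\qquad K_p\le m-|T|.$$
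These constraints are satisfiable exactly when there is a feasible plan of the enumerated form.

*Treewidth.* Let $\Gamma$ be the path $1,2,\dots,p$ with a chord $ij$ for every $[i,j]\in\mathcal M$. Let $X_i$ be the set of variables whose index is within distance one of $i$, $a(i)$ or $b(i)$. These sets have constant size, and each constraint lies within one set $X_i$ or within $X_{i-1}\cup X_i$.

A nonempty set $b^{-1}(j)$ is a subpath that is joined to $j$ by a chord, or that contains $p$ if $j=p+1$. The symmetric statement holds for $a$. So for each variable, the indices $i$ for which $X_i$ contains it induce a connected subgraph of $\Gamma$. Replacing each $i$ by $X_i$ in a tree decomposition of $\Gamma$ shows that the constraints have primal treewidth $O(\operatorname{tw}(\Gamma)+1)$.

To bound $\operatorname{tw}(\Gamma)$, we arrange the non-nested chords in levels, following Heath and Rosenberg [10]. Put $z_1=1$ and $z_{j+1}=b(z_j)$ until $z_{t+1}=p+1$. Row $j$ consists of the indices $z_j,\dots,z_{j+1}-1$. Since left and right ends come in the same order, each chord joins two consecutive rows. For the same reason, chords do not cross when the rows are drawn on parallel lines.

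Without the $t-1$ path edges between rows, this drawing is $t$-outerplanar. Hence $\operatorname{tw}(\Gamma)=O(t)$. If the drawing is placed on the front of a cylinder, the missing edges can be drawn on the back without crossings. So $\Gamma$ is planar and $\operatorname{tw}(\Gamma)=O(\sqrt\ell)$, which gives the first bound.

For each $j<t$, the interval $[z_j,z_{j+1}]$ contains a member of $\mathcal M$. Those for odd $j$ are pairwise disjoint. If $c$ exists, this gives $t\le2c$ and hence the second bound. For $q(m)=\lceil\alpha m\rceil$, take $c=\lceil1/\alpha\rceil$. ∎

Between the two tractable ranges, the planar structure can simulate a full grid.

**Theorem 6.** *Suppose that $q(m)=o(m)$, and that $q(m)\ge m^\varepsilon$ for some $\varepsilon>0$ and all large $m$. Then there is a parameterized reduction from Grid Labeling to GCAI for $f^q$ on QC profiles with $\ell=O(\kappa^2)$. In particular, this problem is W[1]-hard with respect to $\ell$.*

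*Proof.* Put
$$C=M^4,\qquad L=2\kappa+1,\qquad J=(\kappa-1)L,\qquad D=(\kappa+2)C+2.$$
For a grid vertex $v=(v_1,v_2)\in\{0,\dots,\kappa-1\}^2$ and a label $x$, define
$$j(v)=v_1\kappa+v_2(\kappa+1),\qquad \chi(v)=(v_1\bmod2)+2(v_2\bmod2),$$
$$u(v,x)=j(v)\,C+xM^{\chi(v)}.$$
The numbers $j(v)$ are distinct and lie between $0$ and $J$. The four corners of a unit square have different values of $\chi$.

*Blocks.* A *block* is a pair of integers $e=(j,j')$ with $j'-j\in\{\kappa,\kappa+1\}$ such that $j<t\le j'$ for some $t\in[J]$. We say that such a $t$ *covers* $e$. In the lexicographic order of the blocks, both coordinates are nondecreasing. So each $t\in[J]$ covers exactly $L$ blocks, and they are consecutive. Let $\ell=O(\kappa^2)$ be the number of blocks, and put $k=\ell D$.

Each block $e$ gets a list $\Lambda_e\subseteq\{0,\dots,D-2\}$. If $e=(j(v),j(v'))$ for a grid edge $vv'$, then
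$$\Lambda_e=\{u(v',x')-u(v,x):(x,x')\text{ is allowed on }vv'\}.$$
Every other block gets the full list.

*Individuals.* Each block $e$ contains a distinguished individual $z_e$. For each $\delta\in\Lambda_e$ it also contains a directed path of $D-\delta$ addable individuals, the last of whom qualifies $z_e$. The first individual $r_{e,\delta}$ of this path also qualifies herself.

For each $t\in[J]$ there are $k$ addable *sponsors* of type $t$. They qualify everyone in the blocks covered by $t$.

For a size $m$ chosen below, $T$ consists of the distinguished individuals and the following fillers:

- $q(m)-1-LD$ common fillers, who qualify everyone in all blocks;
- for each $r_{e,\delta}$, exactly $L(D-\delta)$ private fillers, who qualify only her;
- further fillers, who qualify nobody, so that $|T|=m-k$.

There are no other qualifications. List the blocks in order, keep each path consecutive, and put sponsors and fillers last. In this order the profile is QC.

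If $r_{e,\delta}$ is added together with $y_e$ sponsors covering $e$, then her number of supporters is
$$q(m)-L\delta+y_e.\tag{2}$$

*The size $m$.* Take $m_1$ so large that $x^\varepsilon\le q(x)\le x/(2\ell)$ for all $x\ge m_1/2$. Let $m$ minimize $q(x)-x/\ell$ over $x\in[m_1]$. Comparison with $x=m_1$ gives $m\ge m_1/2$, and minimality gives
$$q(m-i)\ge q(m)-i/\ell\qquad(0\le i<m).\tag{3}$$
Moreover, $q(m)\ge(m_1/2)^\varepsilon$ and $d(m)\ge m_1/4$. The construction needs $q(m)>LD$, and it needs $d(m)$ to be at least $k+\ell$ plus the number of private fillers. Both hold for some $m_1$ bounded by $g(\kappa)$ plus a polynomial in the input size.

(⇒) Given a valid labeling $(x_v)$, put $u_{j(v)}=u(v,x_v)$, and put $u_j=jC$ for all other $j\in\{0,\dots,J\}$. This sequence is increasing. Add $L(u_t-u_{t-1})$ sponsors of each type $t$. A block $e=(j,j')$ is then covered by $L\delta_e$ sponsors, where
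$$\delta_e=u_{\min\{j',J\}}-u_{\max\{j,0\}}\in\Lambda_e.$$
Add the path of each $r_{e,\delta_e}$.

Each sponsor covers $L$ blocks, so we use $\sum_e\delta_e\le k$ sponsors, and enough are available. The paths contain $k-\sum_e\delta_e$ individuals. The society therefore has size $m$. By (2), each $r_{e,\delta_e}$ is a seed, and she reaches $z_e$.

(⇐) Let a solution have size $k-i$ and contain $X$ sponsors. Sponsors and fillers are never socially qualified. So for each $e$ there is a $\delta_e\in\Lambda_e$ such that $r_{e,\delta_e}$ is a seed and her whole path is added. Counting the added individuals gives
$$X\le\sum_e\delta_e-i.$$
By (2) and (3), $y_e\ge L\delta_e-i/\ell$ for every block. Summing over the blocks gives
$$LX\ge L\sum_e\delta_e-i.$$
As $L>1$, the two inequalities force $i=0$, and then $y_e=L\delta_e$ for every $e$.

Let $P_j$ be the number of added sponsors of type at most $j$. Then $L\delta_{(j,j')}=P_{j'}-P_j$, so the signed sum of the $\delta_e$ around each unit square of the grid is zero.

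For each grid edge, fix an allowed pair of labels that produces its $\delta_e$. Thus the edge proposes a label for each of its ends. Around a unit square the terms $j(v)C$ cancel, leaving
$$\sum_v\pm\Delta_vM^{\chi(v)}=0,$$
where $\Delta_v$ is the difference between the two labels proposed at the corner $v$. The exponents are distinct and $|\Delta_v|<M$, so all four differences vanish.

The edges at a grid vertex are linked through unit squares, so they all propose the same label. These labels form a valid labeling. ∎

We finish with polynomial-time solvability. The positive part combines Theorem 1 with the argument of [20].

**Theorem 7.** *GCAI for $f^q$ is solvable in polynomial time on DQC profiles for every $q$, and on QC profiles whenever $d$ is bounded.*

*Proof.* Let $Z$ be the set of socially qualified individuals in a solution. Every member of $Z$ has a supporter in $Z$. We claim that some $A\subseteq Z$ of constant size qualifies everyone who has a supporter in $Z$.

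In a DQC profile, the intersection of the intervals disqualified by members of $Z$ is already the intersection of at most two of them.

In a QC profile, fix a seed. At most $\max_md(m)$ members of $Z$ disqualify her; put them into $A$. The intervals of the others share a point, so at most two of them cover their union. This proves the claim.

Enumerate all nonempty sets $A$ within this size bound whose members together qualify all of $S$. For each, solve the instance $(N,\varphi,A,T\cup A,k-|A\setminus T|)$, whose distinguished set is $A$, by Theorem 1. The original instance is a YES-instance exactly when one of these is. ∎

**Theorem 8.** *If $d(m)\to\infty$, then GCAI for $f^q$ on QC profiles is W[1]-hard with respect to $k$. Hence it is not solvable in polynomial time unless FPT = W[1].*

*Proof.* We reduce from Multicolored Clique, numbering the vertices of each class by elements of $[M]$. There is a *group* for each $i\in[\kappa]$, whose *options* are the vertices of $V_i$. There is also a group for each pair $\{i,j\}$, whose options are the edges between $V_i$ and $V_j$.

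For each ordered pair $(i,j)$ with $i\ne j$, create two *strips* of distinguished individuals, each numbered $0,\dots,M+1$. In one strip, group $i$ is the left owner and group $\{i,j\}$ is the right owner. In the other, the roles are exchanged. An option of either owner specifies a vertex number $x$ in $V_i$.

For every option, create an addable *selector* and, for each strip owned by its group, an addable *agent*. The selector qualifies exactly her agents. An agent of a left owner qualifies positions $0,\dots,x$ of her strip. An agent of a right owner qualifies positions $x+1,\dots,M+1$. Let $k$ be the number of groups plus twice the number of strips.

The set $T$ consists of the strips, an individual $a^*$, and enough fillers to make $d(|T|+k)\ge k$. The individual $a^*$ qualifies herself and all selectors. The other members of $T$ qualify only $a^*$.

The profile is QC: keep together $a^*$ and the selectors, the agents of each selector, and each strip. Only $a^*$ can be a seed.

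(⇒) Add the selectors and agents of the vertices and edges of a clique. Only these $k$ individuals disqualify $a^*$, so she is a seed. She reaches every member of every strip.

(⇐) Each end of a strip requires a socially qualified agent of the corresponding owner, and each such agent requires her selector. The budget therefore allows exactly one selector per group, together with her agents.

Covering a strip forces the number chosen by its left owner to be at least that of its right owner. The two strips of $(i,j)$ thus force equality. Every chosen edge joins two chosen vertices, so these vertices form a clique. ∎

## 5. Concluding Remarks

Assuming FPT ≠ W[1], the fixed-parameter tractability proved in [20] extends to $f^q$ exactly when $q$ is tame. In that case it extends with the same bound $O^*(2^\ell)$. Under the same assumption, and for regular $q$, polynomial-time solvability on QC profiles holds exactly when the tolerance is bounded. Table 1 lists typical cases.

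**Table 1.** Complexity of GCAI for $f^q$. Quotas are truncated to $[m]$. "No" assumes FPT ≠ W[1].

| $q(m)$ | General, parameter $\ell$ (Thms. 1–3) | QC, parameter $\ell$ (Thms. 4–7) | QC, in P? (Thms. 7, 8) | DQC (Thm. 7) |
|---|---|---|---|---|
| $1$ or $2$ | FPT | FPT | No | P |
| constant $\ge3$ | W[1]-hard | FPT | No | P |
| $\lceil\log_2m\rceil$ | W[1]-hard | FPT | No | P |
| $\lceil\sqrt m\rceil$ | W[2]-hard | W[1]-hard | No | P |
| $\lceil\alpha m\rceil$, $0<\alpha<1$ | W[2]-hard | FPT | No | P |
| $m-\lfloor\log_2m\rfloor$ | W[1]-hard | FPT | No | P |
| $m-$ constant | FPT | FPT | Yes | P |

The parameter bounds in Theorems 3 and 6 also limit improvements to the exponents in Theorems 1 and 5.

**Corollary 2.** *For $q$ as in Theorem 3, GCAI for $f^q$ has no $g(\ell)\,n^{o(\ell)}$-time algorithm, unless RBDS on $n$-vertex graphs has a $g(\kappa)\,n^{o(\kappa)}$-time algorithm.*

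**Corollary 3.** *For $q$ as in Theorem 6, GCAI for $f^q$ on QC profiles has no $g(\ell)\,n^{o(\sqrt\ell)}$-time algorithm, unless $\kappa$-Clique on $n$-vertex graphs has a $g(\kappa)\,n^{o(\kappa)}$-time algorithm.*

The dichotomy for the general domain covers every efficiently computable quota function. The results for QC profiles do not. They leave open, for example, some quotas that oscillate between the ranges of Theorems 4–6.

## Appendix

*Proof of Lemma 1.* We adapt the Dreyfus–Wagner recurrence [6], using branching walks [15] and fast subset convolution [1].

Fix $r$. Call an addable individual *supporting* if she qualifies $r$, and *plain* otherwise. A *branching walk* from $v$ is a rooted tree with a map from its nodes to $N$ that sends the root to $v$ and parent–child pairs to arcs of $G_\varphi$.

For $j\in[n]$ and $0\le\tau\le n$, consider the branching walks from $v$ that have at most $j$ nodes, map at most $\tau$ nodes to supporting individuals, and have $Y$ in their image. Let $A_{j,v,\tau}(Y)$ be the least number of nodes mapped to plain individuals in such a walk, or $\infty$ if there is none.

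The functions $A_{1,v,\tau}$ are immediate. A walk with more than one node splits at an edge incident with its root. So for $j\ge2$, the function $A_{j,v,\tau}$ is the pointwise minimum of $A_{1,v,\tau}$ and the convolutions
$$A_{j',v,\tau'}*A_{j-j',u,\tau-\tau'},$$
taken over all arcs $(v,u)$, all $1\le j'<j$, and all $0\le\tau'\le\tau$. This requires polynomially many convolutions in total.

If $\sigma>s(r,N\setminus T)$, then $\gamma(r,Y,\sigma)=\infty$. Otherwise,
$$\gamma(r,Y,\sigma)=\min_{0\le\tau\le n}\bigl(A_{n,r,\tau}(Y)+\max\{\sigma,\tau\}\bigr).$$
For "$\le$", take the addable individuals in the image of a walk, and add supporters of $r$ until there are at least $\sigma$. For "$\ge$", take an optimal set $U$, put $\tau=s(r,U)$, and use an arborescence from $r$ that contains $Y$ in $G_\varphi[T\cup U]$. ∎
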